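# What the correctly ordered partitions cover: the true confidence level of likelihood ratio intervals for ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al Mohamad, van Zwet, Goeman and Solari compute confidence intervals for the ranks of $n$ Gaussian centers by applying the likelihood ratio (LR) test only to the partitions that agree with the observed order. This restriction changes the intervals, and we determine what they cover when the variances are equal and $n$ is large. They turn out to be pointwise intervals with a universal level: over distinct centers with range $o(n)$, their worst-case coverage converges to a constant close to $0.988$, whatever the nominal level. Their simultaneous coverage tends to zero when the centers are drawn from any fixed nondegenerate distribution. For $\mathcal N(0,\tau^2)$ centers it falls from one to zero at $\tau^2\asymp\log n/\sqrt n$ and returns to one at $\tau\sim(\log n)^{3/2}/(6\sqrt\pi)$. We find the asymptotically exact critical value, which is equivalent to $\frac12n\log n$ instead of $n$. Finally, once the critical values are valid, the intervals for Gaussian centers contain those of Tukey's procedure with probability tending to one.

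## 1 Introduction

League tables of hospitals or schools are built from noisy indicators, so a published rank should come with a confidence interval. A pointwise interval serves a reader interested in one institution chosen in advance. A reader who scans the table for good or poor performers needs simultaneous intervals. It therefore matters which of the two a method delivers.

More formally, we observe
$$y_i=\mu_i+z_i,\qquad i=1,\dots,n,$$
where the centers $\mu_i$ are unknown and the $z_i$ are independent $\mathcal N(0,1)$. The set-rank of center $i$ is $[l_i,u_i]$, where
$$l_i=1+\#\{j:\mu_j<\mu_i\},\qquad u_i=\#\{j:\mu_j\le\mu_i\}.$$
Without ties we write $r_i=l_i=u_i$. An interval $[L_i,U_i]$ *covers* center $i$ if it contains $[l_i,u_i]$, and *misses* it otherwise.

Three lines of work are relevant. The first uses the bootstrap [10], which is unreliable near ties [11]. The second derives ranks from simultaneous statements about the centers or their differences [4, 13, 14], for example through Tukey's honest significant difference (HSD). The third uses the partitioning principle [8] with the LR test. It was introduced in the report [1] and developed in [2], and $\chi^2$ critical values for order-restricted LR tests were justified in [3].

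All the algorithms of [1] rest on a shortcut, Proposition 7.1 of that report: only partitions into blocks of consecutive observations are tested. Such groupings are classical [5, 9]. In step-down testing, restriction to adjacent means is known to suit range statistics rather than $F$ statistics [12]. We know of no calculation of its effect on the coverage of ranks.

The shortcut does change the intervals (Example 2.1). In this paper we ask what the intervals it produces actually cover. One function $V$, defined by a minimax problem, gives both their pointwise level and the critical value needed for simultaneous coverage. Remark 9.3 of [1] asks for the exact critical value and suggests that it may lie below the $\chi^2$ quantile. For the procedure that the algorithms compute, it is larger by a factor $(\frac12+o(1))\log n$. Our results are asymptotic. They concern the procedure of [1] with the shortcut, and we make no claim about the algorithms of [2].

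Section 2 defines the intervals and Section 3 proves the main inequality. Sections 4 and 5 treat pointwise and simultaneous coverage. Section 6 gives the exact critical value, and Section 7 compares the corrected intervals with Tukey's. The properties of $V$ are proved in the appendix.

## 2 Confidence intervals from the correctly ordered partitions

Throughout, $Z$ is standard normal with density $\varphi$ and distribution function $\Phi$, and $\bar\Phi=1-\Phi$. Let $y_{(1)}<\dots<y_{(n)}$ be the sorted observations and $e_i$ the empirical rank of $y_i$. For a block of positions $a\le b$, put
$$SS(a,b)=\min_\theta\sum_{k=a}^b(y_{(k)}-\theta)^2 .$$
This quantity can only increase when the block is enlarged.

**Definition 2.1.** A *table* is a sequence of critical values $0\le c_0\le\dots\le c_{n-1}<\infty$. A *correctly ordered partition* cuts $\{1,\dots,n\}$ into $\ell$ blocks of consecutive positions. It is unrejected if the sum of $SS$ over its blocks is at most $c_{n-\ell}$. The interval $[L_i,U_i]$ is the union of the blocks containing $e_i$ in the unrejected partitions.

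The report [1] uses the *$\chi^2$ table* $c_d=\gamma_d$, where $\gamma_d$ is the $1-\alpha$ quantile of $\chi^2(d)$ and $\gamma_0=0$. We keep $\alpha\in(0,1)$ fixed.

**Example 2.1.** Let $\alpha=0.05$ and $y=(0,0,0,3,3,3)$, slightly perturbed so that $y_1<\dots<y_6$. The only correctly ordered partition that gives rank 6 to center 1 has a single block. It is rejected, since $13.5>\gamma_5\approx11.07$. However,
$$\mu_2=\mu_3<\mu_1=\mu_4=\mu_5=\mu_6$$
has LR statistic $6.75<\gamma_4\approx9.49$, so testing all partitions retains rank 6. The argument for the shortcut in [1] pools adjacent violators. Pooling orders the block averages, but it does not order the individual observations.

For a *constant table*, $c_d=c$ for all $d$, a block is best tested with all other positions left as singletons. Define
$$D_i^+=SS(e_i,u_i)\ \text{ if } e_i<u_i,\qquad D_i^-=SS(l_i,e_i)\ \text{ if } l_i<e_i,$$
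and set them to zero otherwise. Then center $i$ is covered if and only if $\max(D_i^+,D_i^-)\le c$. Every table lies between two constant ones.

**Lemma 2.1.** *Let $k=\lceil n^{1/3}(y_{(n)}-y_{(1)})^{2/3}\rceil$. For any table, center $i$ is missed if $\max(D_i^+,D_i^-)>c_{n-1}$. If $1\le k\le n-2$, it is covered whenever $\max(D_i^+,D_i^-)\le c_{n-k-2}-k/4$.*

*Proof.* The first claim follows from the monotonicity of $SS$. For the second, cut $[y_{(1)},y_{(n)}]$ into $k$ cells of equal length. Given a block, group the remaining observations by cell, separating those below the block from those above it. At most one cell is split in this way, so the partition has at most $k+2$ blocks. The added blocks contribute at most $n(y_{(n)}-y_{(1)})^2/(4k^2)\le k/4$ to the statistic. ∎

Since $\gamma_d=d+O(\sqrt d)$, for the $\chi^2$ table both thresholds in Lemma 2.1 are
$$n+O(\sqrt n+k).\tag{2.1}$$
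This is $n+o_P(n)$ when the range of the centers is $o(n)$. We use no other property of this table. The two affine tables in Section 9 of [1] equal $\gamma_{n-1}$ at $d=n-1$ and have bounded slopes, so they also satisfy (2.1).

To show that a center is missed, we use the following observation. Let $S[A,B]$ be the sum of squared deviations from their mean of the observations lying in $[A,B]$, where $B=\infty$ is allowed. Then
$$y_i<A\ \text{ and }\ u_i\ge\#\{j:y_j\le B\}\quad\Longrightarrow\quad D_i^+\ge S[A,B].\tag{2.2}$$

## 3 The cost of reaching the true rank

Suppose that the best center is at $0$ and is observed at $-t$. To reach rank $n$, its block must contain every observation above $-t$. This suggests the following definition.

**Definition 3.1.** Let $G$ be a finitely supported distribution on $(-\infty,0]$, and let $Y=\xi+Z$ with $\xi\sim G$ independent of $Z$. Put
$$K_G(t)=\min_\theta\ \mathbb E\big[(Y-\theta)^2\mathbf 1\{Y\ge-t\}\big],\qquad V(t)=\sup_GK_G(t).$$

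The function $V$ can be calculated from
$$H_b(x)=\mathbb E\big[(x+Z)^2\mathbf 1\{x+Z\ge-b\}\big]=(1+x^2)\Phi(x+b)+(x-b)\varphi(x+b).\tag{3.1}$$

**Lemma 3.1.**

1. *For $t\ge2$, $\ V(t)=\min_{0\le a\le t}\ \sup_{x\le a}H_{t-a}(x)\ge\frac12$.*
2. *$V$ is continuous and strictly increasing on $[2,\infty)$. The root $t_*$ of $V(t)=1$ satisfies $2.2<t_*<2.3$.*
3. *$V(t_*+\delta)\le1+2.01\,\delta$ for $0\le\delta\le0.24$, and $V(1.94+a)\le1+a^2$ for $a\ge0.06$.*
4. *As $t\to\infty$, $V(t)\sim t^2/4$. For each fixed $\varepsilon>0$ there is a distribution $G_t$, with mass $\frac12$ at $0$ and mass $\frac12$ at a negative point of size $O(t)$, such that*
$$K_{G_t}(t+\varepsilon/t)\ge V(t)+\varepsilon/2-o(1).$$

The proof is in the appendix. Numerically $t_*\approx2.25$, but the proofs use only the stated bounds.

We now show that the situation behind Definition 3.1 is the worst one, for every center in every configuration. The block defining $D_i^+$ has random endpoints, and the next lemma replaces it by a sum of independent terms.

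**Lemma 3.2.** *Let $0\le a\le t$ and $\theta=\mu_i-a$. If $z_i\ge-t$, then*
$$D_i^+\le\sum_{j:\,\mu_j\le\mu_i}(y_j-\theta)^2\mathbf 1\{y_j\ge\mu_i-t\}+\sum_{j:\,\mu_j>\mu_i}(y_j-\theta)^2\mathbf 1\{\mu_i-t\le y_j<\theta\}.\tag{3.2}$$

*Proof.* We may assume $e_i<u_i$, so that $D_i^+\le\sum_{k=e_i}^{u_i}(y_{(k)}-\theta)^2$. The observations of the block that are below $\theta$ lie in $[\mu_i-t,\theta)$, and every observation in this interval is counted in (3.2). The other observations of the block contribute at most
$$\sum_{k=1}^{u_i}(y_{(k)}-\theta)_+^2\le\sum_{j:\,\mu_j\le\mu_i}(y_j-\theta)_+^2 .$$
This inequality holds because both sums have $u_i$ terms, and the left one uses the smallest observations. The right side is the remaining part of (3.2). ∎

**Lemma 3.3.** *Let $2\le t\le3\sqrt{\log n}$ and $\eta_n=25\sqrt n(\log n)^{3/2}$. For every $\mu\in\mathbb R^n$, with probability at least $1-3/n$, all $i$ with $z_i\ge-t$ satisfy*
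$$D_i^+\le u_iV(t)+\tfrac12(n-u_i)+\eta_n\le nV(t)+\eta_n,\tag{3.3}$$
$$D_i^+\le(l_i-1)t^2+n+\eta_n.\tag{3.4}$$
*The same statement holds for $D_i^-$ under the condition $z_i\le t$, with $(l_i,u_i)$ replaced by $(n+1-u_i,\,n+1-l_i)$.*

*Proof.* A term of the first sum in (3.2) has mean $H_{t-a}(\mu_j-\mu_i+a)$. A term of the second sum is at most $(-z_j)_+^2$, which has mean $\frac12$.

Choosing the minimizing $a$ of Lemma 3.1(1) bounds the mean of the right side of (3.2) by $u_iV(t)+\frac12(n-u_i)$. Choosing $a=0$ bounds it by $(l_i-1)t^2+n$, because $H_t(0)\le1$ and $H_t(x)\le t^2+\frac12$ for $x<0$.

With probability at least $1-1/n$, all $|z_j|\le2\sqrt{\log n}$. On this event every term of (3.2) is at most $25\log n$. Truncate the terms at this value, which does not increase their means. By Hoeffding's inequality, each truncated sum exceeds its mean by $\eta_n$ with probability at most $n^{-2}$. A union bound over $i$ and the two choices of $a$ gives (3.3) and (3.4). The claim for $D_i^-$ follows by changing signs. ∎

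## 4 Pointwise coverage: a level that does not depend on $\alpha$

Let $R_n\to\infty$ with $R_n=o(n)$. Let $\mathcal M_n$ be the set of $\mu\in\mathbb R^n$ with range at most $R_n$, and let $\mathcal M_n^\circ$ be its subset without ties.

**Proposition 4.1.** *Use the $\chi^2$ table with any $\alpha\in(0,1)$.*

1. *For every $t<t_*$, the probability that all centers with $|z_i|\le t$ are covered tends to one, uniformly over $\mathcal M_n$.*
2. *The worst-case pointwise coverage satisfies*
$$\lim_{n\to\infty}\ \inf_{\mu\in\mathcal M_n^\circ}\ \min_i\ \mathbb P_\mu\big(r_i\in[L_i,U_i]\big)=\Phi(t_*)\in(0.986,\,0.990).$$

*Proof.* For part 1 we may assume $t\ge2$. Since $V(t)<1$, the claim follows from (3.3), its version for $D_i^-$, and (2.1).

*Upper bound in part 2.* Let $t>t_*$ and choose $G$ with $K_G(t)>1$. Put $\mu_n=0$. Choose the other centers negative, distinct and uniformly bounded, with empirical distribution converging to $G$. By the law of large numbers, $S[-t,\infty]=nK_G(t)+o_P(n)$, which exceeds $\gamma_{n-1}$ with probability tending to one. By (2.2), center $n$ is then missed if $z_n<-t$. Its coverage is thus at most $\Phi(t)+o(1)$. Let $t\downarrow t_*$.

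*Lower bound in part 2.* Take any sequence of configurations and indices. By passing to a subsequence and changing signs if necessary, assume $r_i/n\to p\ge\frac12$. By Lemma 3.3 and (2.1), the probability of missing center $i$ is at most $\bar\Phi(t_1)+\bar\Phi(t_2)+o(1)$ for any fixed $t_1,t_2\ge2$ such that
$$pV(t_1)+\frac{1-p}2<1,\qquad(1-p)V(t_2)+\frac p2<1.\tag{4.1}$$
If $p=1$, let $t_1\uparrow t_*$ and $t_2\to\infty$.

Otherwise put $\omega=(1-p)/p\in(0,1]$ and
$$t_1=t_*+0.24\,\omega,\qquad t_2=1.94+0.7/\sqrt\omega .$$
Lemma 3.1(3) gives $V(t_1)<1+\omega/2$ and $V(t_2)<1+1/(2\omega)$, which is (4.1). Since $\varphi$ decreases on $[0,\infty)$ and $t_*<2.3$,
$$\bar\Phi(t_*)-\bar\Phi(t_1)\ge\omega\,\big(\bar\Phi(2.3)-\bar\Phi(2.54)\big)>0.005\,\omega .$$
The function $a^2\bar\Phi(1.94+a)$ decreases for $a\ge0.7$, because $\varphi/\bar\Phi$ is increasing and $\varphi(2.64)/\bar\Phi(2.64)>2.9>2/0.7$. Hence $\bar\Phi(t_2)\le\omega\bar\Phi(2.64)<0.005\,\omega$. It follows that $\bar\Phi(t_1)+\bar\Phi(t_2)<\bar\Phi(t_*)$. ∎

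Part 1 allows ties. It shows that each set-rank is covered with probability at least $2\Phi(t_*)-1-o(1)$, where $2\Phi(t_*)-1>0.972$. It also shows that, with probability tending to one, fewer than $2.8\%$ of the centers are missed. Thus for $\alpha=0.05$ the intervals are asymptotically valid pointwise intervals. For $\alpha=0.01$, part 2 shows that they are not.

**Remark 4.1.** The result fails for unrestricted variances. Take $\mu=(-2,-1,0,1,2)$, let $\sigma_3\to\infty$, and let the other standard deviations tend to zero. With probability tending to one, $e_3\in\{1,5\}$ and the weighted LR test rejects every block containing two of the other observations. The interval for center 3 then lies in $[1,2]$ or in $[4,5]$, so its coverage tends to zero.

## 5 Simultaneous coverage: two thresholds

In this section we use the $\chi^2$ table, and the centers are random and independent of the errors. A procedure with simultaneous level $1-\alpha$ for every fixed $\mu$ would keep that level in such a model.

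**Proposition 5.1.** *Let the centers be i.i.d. from a fixed nondegenerate distribution. There is $\delta>0$ such that, with probability tending to one, at least $\delta n$ centers are missed.*

*Proof.* As $A\to\infty$, $\mathbb P(|y_1|\le A)\operatorname{Var}(y_1\mid|y_1|\le A)$ tends to $\operatorname{Var}y_1\in(1,\infty]$. Fix $A$ for which it exceeds one. Then $S[-A,A]>\gamma_{n-1}$ with probability tending to one.

Choose a quantile $m$ of the centers such that $\mathbb P(\mu_1\le m)>\mathbb P(y_1\le A)$ and $\mathbb P(\mu_1\ge m)>0$. By the law of large numbers and (2.2), with probability tending to one all centers with $\mu_i\ge m$ and $y_i<-A$ are missed. Their proportion has a positive limit. ∎

For Gaussian centers we can locate both ends of the region in which coverage fails.

**Proposition 5.2.** *Let the centers be i.i.d. $\mathcal N(0,\tau^2)$, with $0<\tau=\tau_n=o(n/\sqrt{\log n})$. Put*
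$$\lambda_n=\frac{\tau^2\sqrt n}{\log n},\qquad\tau_n^*=\frac{(\log n)^{3/2}}{6\sqrt\pi}.$$
*For every $\alpha\in(0,1)$, the probability that all centers are covered tends to*

1. *$e^{-\lambda^2}$, if $\lambda_n\to\lambda\in[0,\infty)$;*
2. *$0$, if $\lambda_n\to\infty$ and $\limsup\tau/\tau_n^*<1$;*
3. *$1$, if $\liminf\tau/\tau_n^*>1$.*

*Proof.* Put $s^2=1+\tau^2$, $X_i=y_i/s$ and $T_i=\mu_i/\tau$. The pairs $(X_i,T_i)$ are i.i.d. standard bivariate normal with correlation $\rho=\tau/s$. If $x\ge1$ and $\rho x^2\to0$, their density is
$$(1+o(1))\,\varphi(v)\varphi(v')\quad\text{uniformly for }|v|,|v'|\le x.\tag{5.1}$$

*Part 1.* Fix $A>\lambda+1$. The square of the $\lceil A\sqrt n\rceil$-th largest $X_i$ is $(1+o_P(1))\log n$, and $\mathbb E\sum_i(X_i^2-\log n)_+\le2\sqrt n$. Hence the squares of the $j$ largest $X_i$ sum to $j\log n+o_P(\sqrt n\log n)$, uniformly in $j\le A\sqrt n$. The same holds for the $j$ smallest.

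Moreover, $\sum_iy_i^2=n+n\tau^2+O_P(\sqrt n)$. After these extreme observations are removed, centering changes the sum of squares by $O_P(\log n)$. Thus, uniformly in $0\le j,j'\le A\sqrt n$,
$$SS(1+j,n-j')=n+(\lambda\sqrt n-j-j')\log n+o_P(\sqrt n\log n).$$
The thresholds (2.1) are here $n+O_P(\sqrt n)$. The block between $e_i$ and $r_i$ omits $n-1-|e_i-r_i|$ observations. Let $N$ be the minimum of these numbers over $i$, and fix $\delta\in(0,1)$. By the last display and the monotonicity of $SS$, outside an event of probability $o(1)$:

- all centers are covered if $N\ge(\lambda+\delta)\sqrt n$;
- some center is missed if $N\le(\lambda-\delta)\sqrt n$.

It remains to show that $\mathbb P(N\ge v\sqrt n)\to e^{-v^2}$ for $v>0$. For the $O(\sqrt n)$ most extreme values, $e_i=n\Phi(X_i)+o_P(\sqrt n)$ uniformly, by the law of large numbers for binomial counts and monotonicity. The same holds for $r_i$ and $n\Phi(T_i)$. It therefore suffices to consider the independent events
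$$|\Phi(X_i)-\Phi(T_i)|>1-v/\sqrt n .$$
When $\rho=0$, each has probability $v^2/n$. Apply (5.1) with $x=2\sqrt{\log n}$. The complement of the square has probability $O(n^{-2})$ under both laws, so each event has probability $(v^2+o(1))/n$. The probability that none occurs tends to $e^{-v^2}$.

*Part 2.* By passing to subsequences, we may assume that $\tau$ has a limit in $[0,\infty]$.

Suppose first that the limit is finite. Choose $x$ with $\mathbb E[Z^2\mathbf 1\{|Z|>x\}]=\rho^2/2$, and put $p=\bar\Phi(x)$. Then
$$S[-sx,sx]=n(1+\tau^2/2)+O_P(\sqrt n),$$
which exceeds $\gamma_{n-1}$ with probability tending to one. Let $E_i=\{X_i<-x,\ \bar\Phi(T_i)<p/2\}$.

If $\lim\tau>0$, both $p$ and $\mathbb P(E_i)$ have positive limits. If $\tau\to0$, then $p\sim\rho^2/(4x^2)$ and $x^2\sim2\log(1/\rho^2)$, which is eventually at most $\log n$. Hence $\sqrt n\,p\ge(\frac14-o(1))\lambda_n\to\infty$. Since $\rho x^2\to0$, applying (5.1) on $[-2x,2x]^2$ gives $\mathbb P(E_i)\ge(\frac12-o(1))p^2$.

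In both cases, with probability tending to one, some $E_i$ occurs and
$$\#\{j:\bar\Phi(T_j)<p/2\}<\tfrac34np<\#\{j:X_j>x\}.$$
That center is missed, by (2.2).

Suppose now that $\tau\to\infty$. Put $f=1/(\sqrt{2\pi}\,\tau)$ and $w=(12/f)^{1/3}$. Then
$$w=(\tau/\tau_n^*)^{1/3}\sqrt{2\log n},\qquad w=o(\tau).$$
Choose $\kappa>1$ and $\delta\in(0,1)$ such that eventually $\kappa w\le(1-\delta)\sqrt{2\log n}$. The density of $y_j$ on $[-\kappa w,0]$ is $(1+o(1))f$, and $\tau=O((\log n)^{3/2})$. Therefore
$$S[-\kappa w,0]=(1+o_P(1))\,nf(\kappa w)^3/12=(\kappa^3+o_P(1))\,n .$$
Since $nf\gg\sqrt n$, we also have $\#\{j:\mu_j\le1\}>\#\{j:y_j\le0\}$ with probability tending to one. By (2.2), any center with $\mu_i\in[1,2]$ and $z_i<-\kappa w-2$ is then missed. These events are independent and have probability at least $n^{-(1-\delta)^2+o(1)}$, so one of them occurs with probability tending to one.

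*Part 3.* Let $t=\sqrt{2\log n}$. With probability tending to one, all $|z_i|\le t$. Apply Lemma 3.2 with $a=t/2$ and condition on $\mu_i$. The terms of (3.2) with $j\ne i$ are i.i.d., and both $\mu_j$ and $y_j$ have densities bounded by $f=1/(\sqrt{2\pi}\,\tau)$. Separating the cases $y_j\le\mu_i$ and $y_j>\mu_i$, the mean of each term is at most
$$\frac{ft^3}{12}+f\int_0^\infty\mathbb E\big[(Z+t/2)^2\mathbf 1\{Z>v\}\big]\,dv=\frac{\tau_n^*}{\tau}\big(1+O(1/t)\big).$$
Truncation and Hoeffding's inequality, as in Lemma 3.3, give $\max_iD_i^+\le(1-\delta)n$ for some $\delta>0$, with probability tending to one. The same holds for $D_i^-$. The observations have range $o_P(n)$, so (2.1) completes the proof. ∎

## 6 The exact critical value

Call a table *valid* if, for every $\mu\in\mathbb R^n$, all centers are covered with probability at least $1-\alpha$. In this section there is no restriction on the centers.

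**Proposition 6.1.** *Suppose that $n\bar\Phi(t_n)\to\lambda\in(0,\infty)$, and use the constant table $c=nV(t_n)$. Then*
$$\inf_{\mu\in\mathbb R^n}\mathbb P_\mu(\text{all centers are covered})\longrightarrow e^{-\lambda}.$$
*In particular, the critical value*
$$c=n\,V\Big(\Phi^{-1}\big((1-\alpha)^{1/n}\big)\Big)\sim\tfrac12\,n\log n$$
*has asymptotically exact simultaneous level $1-\alpha$.*

*Proof.* Write $t=t_n\sim\sqrt{2\log n}$ and fix $\varepsilon>0$. Put $t^\pm=t\pm\varepsilon/t$, so that $n\bar\Phi(t^\pm)\to\lambda e^{\mp\varepsilon}$.

*Lower bound.* Apply Lemma 3.3 to both $D_i^+$ and $D_i^-$, at the values $t^-$ and $1.1t$. All these bounds hold together with probability at least $1-12/n$.

Lemma 3.1(4), applied at $t^-$ with $\varepsilon/2$, gives $V(t)\ge V(t^-)+\varepsilon/4-o(1)$. Hence, for large $n$, $z_i\ge-t^-$ implies $D_i^+\le c$, and $z_i\le t^-$ implies $D_i^-\le c$. For each center, one of these two conditions can be relaxed.

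- If $u_i\le0.8n$ and $z_i\ge-1.1t$, then (3.3) gives $D_i^+\le0.8\,nV(1.1t)+O(n)$.
- If $u_i>0.8n$ and $z_i\le1.1t$, then the version of (3.4) for $D_i^-$ gives $D_i^-\le0.2\,n(1.1t)^2+O(n)$.

Since $V(t)\sim t^2/4$, both bounds equal $(0.968+o(1))c$. Center $i$ is therefore covered when $z_i$ lies in a nonrandom interval, which is either $[-1.1t,t^-]$ or $[-t^-,1.1t]$. Uniformly in $\mu$, the coverage is at least
$$\big(1-\bar\Phi(t^-)-\bar\Phi(1.1t)\big)^n-12/n\longrightarrow\exp(-\lambda e^{\varepsilon}).$$

*Upper bound.* Divide the centers as evenly as possible between the two atoms of the distribution $G_t$ of Lemma 3.1(4). Apply Chebyshev's inequality to the number, the sum and the sum of squares of the observations above $-t^+$. This gives
$$S[-t^+,\infty]=nK_{G_t}(t^+)+O_P(\sqrt n\,t^2),$$
which exceeds $c$ with probability tending to one. By (2.2), an upper center with $z_i<-t^+$ is then missed. By symmetry, so is a lower center with $z_i>t^+$. The coverage is at most
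$$\big(1-\bar\Phi(t^+)\big)^n+o(1)\longrightarrow\exp(-\lambda e^{-\varepsilon}).$$
Let $\varepsilon\downarrow0$. ∎

Letting the critical value depend on the number of blocks does not avoid the logarithmic factor.

**Proposition 6.2.** *There is a sequence $\delta_d\to0$, depending only on $\alpha$, such that every valid table, for any $n$, satisfies*
$$c_d\ge(\tfrac12-\delta_d)\,d\log d\qquad(1\le d\le n-1).$$

*Proof.* Take any $d+1$ centers, place the others at $M,2M,\dots$, and let $M\to\infty$. With probability tending to one, the added centers give the largest observations and are singletons in every unrejected partition. Such a partition has at least $n-d$ blocks, so each of its blocks has $SS\le c_d$. The constant table $c_d$ is therefore valid for $d+1$ centers. Coverage increases with the constant, so the claim follows from Proposition 6.1 with any $\lambda$ such that $e^{-\lambda}<1-\alpha$. ∎

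## 7 Comparison with Tukey's procedure

Let $q_n$ be the $1-\alpha$ quantile of the range of $n$ standard normal variables. Tukey's interval for center $i$ consists of the empirical ranks of the observations within distance $q_n$ of $y_i$. These intervals have simultaneous level $1-\alpha$ [4]. The simulations in [1] favor the LR intervals when the centers are close together. For Gaussian centers and large $n$, no valid table retains such an advantage.

**Proposition 7.1.** *Use a valid table for each $n$, and let the centers be i.i.d. $\mathcal N(0,\tau_n^2)$ with $0\le\tau_n=o(n/\sqrt{\log n})$. With probability tending to one, every interval $[L_i,U_i]$ contains the corresponding interval of Tukey's procedure.*

*Proof.* We first show that, for all $m\in\mathbb R$ and $v>0$,
$$\min_\theta\mathbb E\big[(Z-\theta)^2\mathbf 1\{|Z-m|\le v\}\big]\le\varphi(1)\,v^2.\tag{7.1}$$
The left side is the probability of the window times the conditional variance. The probability is largest at $m=0$. So is the variance; this is a case of the GHS inequality [6], and we include a direct argument.

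For $m\ge0$, let $g$ be the conditional density and $\nu\ge0$ its mean. As $u>0$ increases, $g(\nu+u)-g(\nu-u)$ is first nonpositive and then nonnegative. Its integral against $u$ vanishes, so its integral against $u^3$ is nonnegative. This last integral is the third central moment, which is minus the derivative of the variance in $m$.

At $m=0$ the left side of (7.1) equals $\mathbb P(\chi^2(3)\le v^2)$. The $\chi^2(3)$ density is at most $\varphi(1)$, which proves (7.1). By scaling, (7.1) holds for a normal variable of any variance.

Put $h=\sqrt{2\log n}$, so that $q_n\le2h$ for large $n$. Condition on $y_i$ and apply (7.1) to the window $[y_i,y_i+2h]$. The minimizing $\theta$ lies in the window, so each squared deviation is at most $4h^2$. Hoeffding's inequality and a union bound give
$$\max_iS[y_i,y_i+2h]\le\big(2\varphi(1)+o_P(1)\big)\,n\log n,$$
and the same holds for the windows $[y_i-2h,y_i]$. Now $2\varphi(1)<0.484$. By Proposition 6.2 and the construction in Lemma 2.1, with probability tending to one every block with $SS\le0.49\,n\log n$ belongs to an unrejected partition. This includes the blocks joining $e_i$ to the two ends of Tukey's interval. ∎

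## Appendix: Details on the function $V$

We prove Lemma 3.1. Differentiating (3.1) gives
$$H_b'(x)=2x\Phi(x+b)+(2+b^2)\varphi(x+b),\qquad\partial_bH_b(x)=b^2\varphi(x+b)\le0.4\,b^2.\tag{A.1}$$
In particular, $H_b$ increases on $[0,\infty)$. Put $M(b)=\sup_{x\le0}H_b(x)$. Then $H_b(0)<1$ for all $b$, whereas $M(2)\ge H_2(-1.5)>1.01$.

**Part 1.** Let
$$\psi_t(\theta)=\sup_{\xi\le0}\mathbb E\big[(\xi+Z-\theta)^2\mathbf 1\{\xi+Z\ge-t\}\big],$$
so that $\psi_t(-a)=\sup_{x\le a}H_{t-a}(x)$. The supremum is attained, because the expectation is positive, continuous, and vanishes as $\xi\to-\infty$. Clearly $V(t)\le\psi_t(\theta)$ for every $\theta$.

The minimizer in $K_G(t)$ is $\mathbb E[Y\mid Y\ge-t]$, which lies in $[-t,1]$. The objective is convex and continuous in $\theta$ on this compact interval, and affine in $G$. Under these conditions the minimax theorem [7] allows us to exchange the minimum and the supremum, so
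$$V(t)=\min_{-t\le\theta\le1}\psi_t(\theta).$$

For $t\ge2$, a point $x_0$ attaining $M(t)=\psi_t(0)$ is negative, so $H_t'(x_0)=0$. By (A.1),
$$\mathbb E\big[(x_0+Z)\mathbf 1\{x_0+Z\ge-t\}\big]=x_0\Phi(x_0+t)+\varphi(x_0+t)=-\tfrac12t^2\varphi(x_0+t)<0 .$$
Taking $\xi=x_0$ shows that $\psi_t(\theta)>\psi_t(0)$ for $\theta>0$. This proves the formula. Finally, $H_{t-a}(a)\ge\mathbb E(a+Z)_+^2\ge\frac12$.

**Part 2.** Let $2\le t<t'$, and let $\theta'$ be optimal for $t'$. Since the suprema are attained, $V(t)\le\psi_t(\theta')<\psi_{t'}(\theta')=V(t')$. Keeping the optimal $a$ for $t$ fixed and using (A.1) gives $V(t')\le V(t)+0.4\,t'^2(t'-t)$. Thus $V$ is strictly increasing and continuous.

For $b=1.94$, formula (3.1) gives the following values, rounded upwards.

| $x$ | $-3$ | $-2.5$ | $-2$ | $-1.5$ | $-1$ | $-0.5$ | $0$ | $0.26$ |
|---|---|---|---|---|---|---|---|---|
| $H_b(x)$ | 0.33 | 0.58 | 0.82 | 0.94 | 0.90 | 0.82 | 0.86 | 0.994 |

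Since $\varphi''\ge-\varphi$, we have $H_b''\ge-H_b$. An interior maximum of $H_b$ on $[-3,0]$ is within $\frac14$ of a tabulated point. By Taylor's formula, the maximum is therefore at most $\frac{32}{31}\cdot0.94<1$. For $x\le-3$,
$$H_b(x)\le b^2\Phi(b-3)+\mathbb E(Z-3)_+^2<0.6 .$$
Hence $M(1.94)<1$, and the choice $a=0.26$ gives $V(2.2)<1$.

Now let $G$ have mass $0.7$ at $0$ and mass $0.3$ at $-1.7$. The moments of $Y$ of orders $0,1,2$ on $\{Y\ge-2.3\}$ are $0.910$, $-0.250$ and $1.094$, to three decimals. Thus $V(2.3)\ge K_G(2.3)>1.02$.

**Part 3.** Let $a$ be optimal for $t_*$, and put $b=t_*-a$. Then $M(b)\le1<M(2)$, so $b<2$. Increasing $b$ by $\delta\le0.24$ and using (A.1) gives
$$V(t_*+\delta)\le1+0.4\,(2.24)^2\delta\le1+2.01\,\delta .$$
The second bound follows from $M(1.94)<1$ and $H_b(a)\le1+a^2$.

**Part 4.** For $x\le0$ we have $H_b(x)\le b^2\Phi(x+b)+\frac12$, while $H_b(\sqrt b-b)\sim b^2$ as $b\to\infty$. Hence $M(b)\sim b^2$, and a maximizer $x<0$ satisfies $s=x+b\to\infty$. The equation $H_b'(x)=0$ gives $\varphi(s)\le2/b$, so $\bar\Phi(s)\le\varphi(s)/s=o(1/b)$. By (3.1), $M(b)=x^2+o(b)$.

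For large $t$, continuity allows us to choose $a,b\ge0$ with $a+b=t$ and $M(b)=1+a^2$. Then $a\sim b\sim t/2$ and $a+x=o(1)$. Part 1 gives $V(t)\le1+a^2$.

Let $G$ have mass $\frac12$ at $0$ and at $x-a$. On $\{Y\ge-t\}$, the moments of $Y+a$ of orders $0,1,2$ are
$$\tfrac12\Phi(t)+\tfrac12\Phi(s)=1-o(1),$$
$$\tfrac12\big(a\Phi(t)+\varphi(t)\big)+\tfrac12\big(x\Phi(s)+\varphi(s)\big)=o(1),$$
$$\tfrac12H_b(a)+\tfrac12M(b)=1+a^2-o(1).$$
Thus $K_G(t)=1+a^2-o(1)$. It follows that $V(t)=K_G(t)+o(1)\sim t^2/4$.

The law of $Y$ restricted to $[-t,\infty)$ is the sum of two measures, one for each atom. They have masses $\frac12-o(1)$, and their means differ by $(1+o(1))t$. Translate the lower one by $-\varepsilon/t$. The sums of squares within the components are unchanged, and the sum of squares between them increases by $\varepsilon/2+o(1)$.

Let $G_t$ have its atoms at $0$ and $x-a-\varepsilon/t$. The law of $Y$ under $G_t$, restricted to $[-t-\varepsilon/t,\infty)$, dominates the measure just constructed. Hence $K_{G_t}(t+\varepsilon/t)\ge V(t)+\varepsilon/2-o(1)$. ∎

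## References

[1] D. Al Mohamad, E. W. van Zwet, J. J. Goeman and A. Solari. Simultaneous confidence sets for ranks using the partitioning principle – Technical report. arXiv:1708.02729, 2017.

[2] D. Al Mohamad, E. van Zwet, A. Solari and J. Goeman. Simultaneous confidence intervals for ranks using the partitioning principle. *Electronic Journal of Statistics* 15, 2608–2646, 2021.

[3] D. Al Mohamad, E. W. van Zwet, E. Cator and J. J. Goeman. Adaptive critical value for constrained likelihood ratio testing. *Biometrika* 107, 2020. arXiv:1806.01325.

[4] D. Al Mohamad, J. J. Goeman and E. W. van Zwet. Simultaneous confidence intervals for ranks with application to ranking institutions. *Biometrics* 78, 2022. arXiv:1812.05507.

[5] T. Caliński and L. C. A. Corsten. Clustering means in ANOVA by simultaneous testing. *Biometrics* 41, 1985.

[6] R. S. Ellis, J. L. Monroe and C. M. Newman. The GHS and other correlation inequalities for a class of even ferromagnets. *Communications in Mathematical Physics* 46, 1976.

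[7] K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences* 39, 1953.

[8] H. Finner and K. Strassburger. The partitioning principle: a powerful tool in multiple decision theory. *Annals of Statistics* 30, 2002.

[9] W. D. Fisher. On grouping for maximum homogeneity. *Journal of the American Statistical Association* 53, 1958.

[10] H. Goldstein and D. J. Spiegelhalter. League tables and their limitations: statistical issues in comparisons of institutional performance. *Journal of the Royal Statistical Society A* 159, 1996.

[11] P. Hall and H. Miller. Using the bootstrap to quantify the authority of an empirical ranking. *Annals of Statistics* 37, 2009.

[12] Y. Hochberg and A. C. Tamhane. *Multiple Comparison Procedures*. Wiley, 1987.

[13] M. Klein, T. Wright and J. Wieczorek. A joint confidence region for an overall ranking of populations. *Journal of the Royal Statistical Society C* 69, 2020.

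[14] M. Mogstad, J. P. Romano, A. M. Shaikh and D. Wilhelm. Inference for ranks with applications to mobility across neighbourhoods and academic achievement across countries. *Review of Economic Studies* 91, 2024.
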